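# CONVERGENCE RATES FOR THE SAMPLE MAJORITY DEPTH AND ITS CONTOURS: LOWER BOUNDS FROM HALVING HYPERPLANES

Claude

*Autonomous unpublished manuscript*

> The sample halfspace and simplicial depths converge uniformly at rate $n^{-1/2}$ under every distribution. It is shown here that the majority depth does not. For distributions on $\mathbf R^d$, $d\ge2$, that give no mass to hyperplanes, its error is bounded above and below through the expected number of halving hyperplanes of a sample. The minimax rate over this class is identified, up to constants, with an extremal function of finite point sets. That rate is at least $n^{-1/2}\exp(c\sqrt{\log n})$, and it is $n^{-1/2+o(1)}$ if and only if the halving hyperplane conjecture holds in dimension $d$. A single smooth positive density, close to the normal in total variation, is least favorable up to logarithmic factors. Its sample contours fail to be root-$n$ consistent at almost every level in a prescribed compact subinterval of $(1/2,1)$. For halfspace symmetric members of the class, the depth converges at rate $n^{-1/2}$.

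**1. Introduction.** A depth function $D(x;P)$ describes a distribution $P$ on $\mathbf R^d$ through the regions $D^\alpha=\{x:D(x;P)\ge\alpha\}$ and their boundaries, the contours. Zuo and Serfling (2000), cited below as ZS, derive convergence of the sample regions $D_n^\alpha$ from uniform convergence of the sample depth $D_n$. Their Theorem 4.1 concerns the inclusions

$$D^{\alpha+\varepsilon}\subset D_n^\alpha\subset D^{\alpha-\varepsilon}\tag{1}$$

for fixed $\varepsilon$ and large $n$. These hold at all levels simultaneously exactly when $\varepsilon$ is at least

$$\Delta_n=\sup_x|D_n(x)-D(x;P)|.$$

The natural strengthening is to take $\varepsilon$ of order $n^{-1/2}$, in probability. This is possible for the halfspace depth under every distribution, as the proof of ZS, Theorem B.2, shows. It is also possible for the simplicial depth [Dümbgen (1992), Arcones and Giné (1993)].

This paper treats the *majority depth* of Singh (1991) and Liu and Singh (1993). ZS show that its contours are ellipsoids under elliptical distributions and record the consistency result of Liu and Singh, but their Theorem 4.2 on sample contours does not cover it. Like the simplicial depth, it is affine invariant and is estimated by an average of indicators, so one might expect the same rate. However, the sample must also decide which side of a hyperplane is the heavier one. Many of these decisions can be close, and they can go wrong together.

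In Section 3, for distributions that give no mass to hyperplanes, we show that root-$n$ convergence in mean square holds if and only if a sample of size $m$ has $O(m^{d-1})$ halving hyperplanes on average (Theorem 3.1). We then characterize the minimax rate over this class, and show that $D_n$ attains it and that it is slower than $n^{-1/2}$ (Theorem 3.2). Halfspace symmetry restores the rate $n^{-1/2}$ (Theorem 3.3).

In Section 4 we turn to contours. They converge at rate $n^{-1/2}$ for elliptical distributions at levels in $(1/2,1)$ (Theorem 4.1). A small smooth contamination of the normal destroys this at almost every level away from the two endpoints (Theorem 4.2). Whether the worst-case loss in the depth is smaller than every power of $n$ is equivalent to a classical conjecture of discrete geometry (Corollary 4.1).

General links between convergence of depths and of regions are given by Kim (2000) and Dyckerhoff (2016). Rates for halfspace depth contours are given by Nolan (1992), Brunel (2019) and Ilienko, Molchanov and Turin (2023). For the majority depth we know of no earlier lower bound or distribution-free rate.

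The closest work is of two kinds. Chen and Morin (2013) relate the *computation* of bivariate majority depth to halving lines, and use a bound of Dey (1998) to show that few lines are hard to classify. Our planar upper bound is a statistical counterpart of that argument. Bárány and Steiger (1994) study the expected number of halving hyperplanes and build distributions from extremal configurations of all sizes; see also Wagner (2008) and Leroux and Rademacher (2021). We borrow that idea in Theorem 4.2.

Appendix A contains the proofs of the theorems, and Appendix B the combinatorial estimates.

**2. Majority depth and balanced hyperplanes.** Throughout, $d\ge2$, and $\mathscr P$ is the class of distributions on $\mathbf R^d$ that give mass zero to every hyperplane. A sample $X_1,\dots,X_n$ from $P\in\mathscr P$ is almost surely in general position, meaning that no $d+1$ of its points lie on a hyperplane. Its empirical measure is $P_n$. The positive constants $c$, $C$ and $n_0$ depend only on $d$ and may change from line to line.

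DEFINITION 2.1. A closed side $H$ of a hyperplane $\Pi$ is *major* for $P$ if $P(H)\ge1/2$. Let $M_P(\Pi)$ be the union of the major sides. For a $d$-subset $I$ of $\{1,\dots,n\}$, let $\Pi_I$ be the hyperplane through $\{X_i:i\in I\}$, and let $\mu_P$ be its law. The *majority depth* and its sample version are

$$D(x;P)=\mu_P\{\Pi:x\in M_P(\Pi)\},\qquad D_n(x)=\binom nd^{-1}\sum_I\mathbf I\{x\in M_{P_n}(\Pi_I)\}.$$

We measure the error by $r_n(P)=(E\Delta_n^2)^{1/2}$. The *imbalance* of $\Pi$ is $\beta_P(\Pi)=|P(H)-1/2|$, where $H$ is either side, and we put

$$\nu_P(\varepsilon)=\mu_P\{\beta_P\le\varepsilon\}.$$

DEFINITION 2.2. Let $S$ consist of $m>d$ points in general position. A hyperplane through $d$ of them is *halving* if it has $(m-d)/2$ points strictly on each side. For even $m-d$, let $h_d(m)$ be the largest possible number of halving hyperplanes, and let $e_P(m)$ be their expected number for a sample from $P$.

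A $d$-subset of $S$ is *$\varepsilon$-balanced* if each closed side of its hyperplane contains at most $(1/2+\varepsilon)m$ points of $S$. Taking the supremum over sets of all sizes, define

$$b_d(\varepsilon)=\sup_S\frac{d!\,\#\{\varepsilon\text{-balanced subsets of }S\}}{|S|^d}.$$

Tóth (2001) proved that, for large $m$,

$$h_d(m)\ge m^{d-1}\exp(c\sqrt{\log m}).\tag{2}$$

The *halving hyperplane conjecture* asserts that $h_d(m)=O(m^{d-1+\gamma})$ for every $\gamma>0$. Its planar case is due to Erdős, Lovász, Simmons and Straus (1973). Dey (1998) proved $h_2(m)=O(m^{4/3})$, and a recent preprint lowers this exponent by an unspecified constant [OpenAI (2026)].

Conditioning on the $d$ spanning points gives the formula of Bárány and Steiger (1994),

$$e_P(2k+d)=\binom{2k+d}{d}\binom{2k}{k}4^{-k}\int(1-4\beta_P^2)^k\,d\mu_P.$$

Hence the normalized count $\lambda_k(P)=k^{1/2-d}e_P(2k+d)$ satisfies

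$$c\,\lambda_k(P)\le\int(1-4\beta_P^2)^k\,d\mu_P\le C\lambda_k(P),\qquad k\ge1.\tag{3}$$

LEMMA 2.1. *The nondecreasing function $b_d$ has the following properties.*

(a) *For every $P\in\mathscr P$, $\nu_P(\varepsilon)\le b_d(2\varepsilon)$.*

(b) *For every $\varepsilon>0$ there are a distribution $Q$, with a $C^\infty$ density supported in $[1,2]^d$, and a Borel family $\mathscr E$ of hyperplanes, such that $\mu_Q(\mathscr E)\ge b_d(\varepsilon)/2$ and $\beta_Q\le\varepsilon$ on $\mathscr E$. The members of $\mathscr E$ are graphs $z_d=\ell(z_1,\dots,z_{d-1})$ of affine functions whose coefficients are bounded uniformly over $\mathscr E$.*

(c) *For $t\ge1$, $b_d(t\varepsilon)\le(3t)^db_d(\varepsilon)$.*

(d) *$h_d(m)\le m^d\,b_d(d/(2m))$.*

(e) *There is $\kappa_d>0$, with $\kappa_2=2/3$, such that for all small $\varepsilon$,*

$$\varepsilon\exp\bigl(c\sqrt{\log(1/\varepsilon)}\bigr)\le b_d(\varepsilon)\le C\varepsilon^{\kappa_d}.$$

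**3. Rates of convergence of the sample depth.** Our first result applies to each distribution separately.

THEOREM 3.1. *For every $P\in\mathscr P$ and $n\ge n_0$,*

$$c\,\lambda_n(P)-Cn^{-1/2}\le r_n(P)\le C\lambda_{\lfloor n/32\rfloor}(P)+Cn^{-1/2}.$$

*In particular, for each $\gamma\ge0$, $r_n(P)=O(n^{-1/2+\gamma})$ if and only if $e_P(m)=O(m^{d-1+\gamma})$.*

The loss cannot be avoided by using another estimator, even if the depth is wanted at only one point. Let

$$\mathcal R_n=\inf_{\widehat D}\sup_{P\in\mathscr P}E\bigl|\widehat D(X_1,\dots,X_n)-D(0;P)\bigr|.$$

THEOREM 3.2. *For $n\ge n_0$,*

$$c\,b_d(n^{-1/2})\le\mathcal R_n\le\sup_{P\in\mathscr P}r_n(P)\le C\,b_d(n^{-1/2}).$$

*Consequently,*

$$n^{-1/2}\exp(c\sqrt{\log n})\le\mathcal R_n\le Cn^{-\kappa_d/2},\tag{4}$$

*and the upper bound is $Cn^{-1/3}$ in the plane. Also, for every $P\in\mathscr P$, almost surely $\Delta_n=O\bigl(b_d(\sqrt{(\log n)/n})\bigr)$.*

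Following ZS, call $P$ *halfspace symmetric* if there is a point such that every closed halfspace containing it has mass at least $1/2$.

THEOREM 3.3. *If $P\in\mathscr P$ is halfspace symmetric, then $\nu_P(\varepsilon)\le C\varepsilon$ for all $\varepsilon>0$, and $r_n(P)\le Cn^{-1/2}$.*

REMARKS 3.1. (i) Theorem 3.2 determines the minimax rate in terms of $b_d$. We do not determine the order of $b_d$ itself, and the gap in (4) is entirely combinatorial.

(ii) Combining the three theorems gives two bounds on random point sets. First, $e_P(m)\le Cm^{d-1}$ for every halfspace symmetric $P\in\mathscr P$. Bárány and Steiger (1994) proved this under spherical symmetry. Second, $e_P(m)\le Cm^{7/6}$ for every planar $P\in\mathscr P$, where Leroux and Rademacher (2021) obtain the exponent $5/4$.

**4. Rates of convergence of sample contours.** Let $\rho$ denote Hausdorff distance, taken to be infinite if either set is empty. We begin with the favorable case, which supplements ZS, Theorem 4.2.

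THEOREM 4.1. *If $P$ has an elliptical density and $1/2<\alpha<1$, then*

$$\rho(\partial D_n^\alpha,\partial D^\alpha)=O_p(n^{-1/2}).$$

Ellipticity cannot be replaced here by smoothness and positivity of the density, even near the normal distribution.

THEOREM 4.2. *Let $0<\eta<1/4$, and put*

$$\varepsilon_n=b_d(n^{-1/2})(\log n)^{-4d-3}.$$

*There is a distribution $P$, within total variation distance $\eta$ of $N_d(0,I)$, with the following properties.*

(i) *$P$ has an everywhere positive $C^\infty$ density, which is bounded along with each of its derivatives.*

(ii) *$\Pr(\Delta_n\ge\varepsilon_n)\to1$.*

(iii) *For Lebesgue almost every $\alpha\in(1/2+\eta,\,1-\eta)$,*

$$\Pr\bigl(\rho(\partial D_n^\alpha,\partial D^\alpha)\ge\varepsilon_n\bigr)\to1.$$

*Here $\varepsilon_n\ge n^{-1/2}\exp(c\sqrt{\log n})$ for $n\ge n_0$.*

REMARKS 4.1. (i) The distribution does not depend on $n$, and the conclusions hold along the whole sequence of sample sizes. By Theorem 3.2, the size of $\varepsilon_n$ in part (ii) is best possible apart from the power of $\log n$.

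(ii) Part (iii) is not an effect of flatness of the population depth. The proof shows that the depth values on the contour are themselves estimated with large error.

(iii) No tail or moment condition is claimed for $P$. Its density is kept bounded by spreading the contamination far from the origin.

COROLLARY 4.1. *For each $d\ge2$ the following are equivalent.*

(a) *The halving hyperplane conjecture holds in $\mathbf R^d$.*

(b) *$\mathcal R_n=O(n^{-1/2+\gamma})$ for every $\gamma>0$.*

(c) *$\Delta_n=O_p(n^{-1/2+\gamma})$ for every $\gamma>0$ and every $P$ with a bounded positive $C^\infty$ density.*

## APPENDIX A: PROOFS

We use standard facts on Vapnik–Červonenkis (VC) classes; see van der Vaart and Wellner (1996), Sections 2.6 and 2.14. Let $\widetilde D_n$ be defined like $D_n$, with $M_P$ in place of $M_{P_n}$. Put

$$V_n=\sup_H|P_n(H)-P(H)|,\qquad V_n'=\sup_x|\widetilde D_n(x)-D(x;P)|,$$

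where $H$ ranges over closed halfspaces.

Both quantities have mean at most $Cn^{-1/2}$. For $V_n$ this is the VC bound. For $V_n'$, write $\widetilde D_n$ as an average of means of $\lfloor n/d\rfloor$ independent terms [Hoeffding (1963)]. The functions $\Pi\mapsto\mathbf I\{x\in M_P(\Pi)\}$ form a VC class of index at most $C$, because $k$ halfspaces produce $O(k^d)$ membership patterns. So the same bound applies.

The bounded differences inequality now gives, for $t>0$ and any U-statistic $W$ of order $d$ with kernel in $[0,1]$,

$$\begin{gathered}\Pr(\sqrt nV_n>C+t)\le e^{-2t^2},\qquad \Pr(\sqrt nV_n'>C+t)\le e^{-2t^2/d^2},\\ \Pr(\sqrt n|W-EW|>t)\le2e^{-2t^2/d^2}.\end{gathered}\tag{A.1}$$

LEMMA A.1. *For each $P\in\mathscr P$ there are functions $g_1,\dots,g_J$, with $J\le C$, $|g_j|\le1$ and $\int g_j\,dP=0$, such that every closed halfspace $H$ with $|P(H)-1/2|\le1/4$ satisfies $\int_Hg_j\,dP\ge1/8$ for some $j$.*

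PROOF. By the covering bound for VC classes, there are $J\le C$ halfspaces $H_j$ such that each $H$ has $P(H\triangle H_j)\le1/16$ for some $j$. Put $g_j=\mathbf I_{H_j}-P(H_j)$. For that $j$,

$$\int_Hg_j\,dP=\operatorname{Cov}(\mathbf I_H,\mathbf I_{H_j})\ge\operatorname{Var}(\mathbf I_H)-P(H\triangle H_j)\ge\tfrac3{16}-\tfrac1{16}.\qquad\square$$

PROOF OF THEOREM 3.1. Write $\beta=\beta_P$.

(*Upper bound.*) If $\beta(\Pi_I)>V_n$, then $M_{P_n}(\Pi_I)=M_P(\Pi_I)$. Therefore

$$\Delta_n\le V_n'+\binom nd^{-1}\#\{I:\beta(\Pi_I)\le V_n\}.\tag{A.2}$$

The last term is at most $e^{nV_n^2/4}W$, where $W$ is the U-statistic with kernel $e^{-n\beta^2/4}$. By (A.1), $Ee^{nV_n^2}\le C$ and $(EW^4)^{1/4}\le EW+Cn^{-1/2}$. The Cauchy–Schwarz inequality gives

$$r_n(P)\le C\int e^{-n\beta^2/4}\,d\mu_P+Cn^{-1/2}.\tag{A.3}$$

For $\beta\le1/4$ we have $e^{-8\beta^2}\le1-4\beta^2$, so the integrand is at most $(1-4\beta^2)^{\lfloor n/32\rfloor}$. For $\beta>1/4$ it is at most $e^{-n/64}$. Now apply (3).

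(*Lower bound.*) We perturb $P$ in a direction $g$ and integrate the depth against the same $g$. With this choice, the changes of major side cannot cancel.

Let $g$ be one of the functions in Lemma A.1. Put $G(H)=\int_Hg\,dP$, and define $P_\tau\in\mathscr P$ by $dP_\tau=(1+\tau g)\,dP$ for $|\tau|<1$. Label the sides of each hyperplane $H$ and $H'$ in a measurable way. Since $G(H')=-G(H)$, every probability measure $Q$ satisfies

$$\int_{M_Q(\Pi)}g\,dP=G(H)\bigl(\mathbf I\{Q(H)\ge\tfrac12\}-\mathbf I\{Q(H')\ge\tfrac12\}\bigr).\tag{A.4}$$

Let $T_n=\int D_ng\,dP$. Let $a=\lceil n/2\rceil-d$ and, for $B$ binomial $(n-d,p)$, put

$$\psi(p)=\Pr(B\ge a)-\Pr(n-d-B\ge a).$$

Conditioning on $X_1,\dots,X_d$ and using (A.4), we find that the mean of $T_n$ under $P_\tau$ is

$$E_\tau T_n=E\Bigl[\prod_{i\le d}(1+\tau g(X_i))\;G(H)\,\psi\bigl(P(H)+\tau G(H)\bigr)\Bigr].\tag{A.5}$$

Here $H$ is the labeled side of $\Pi_{\{1,\dots,d\}}$, and $E$ refers to $P$.

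The subtracted probability in $\psi$ decreases with $p$. Also $a-1\le\lfloor n/2\rfloor$, and $a-1$ is within $d$ of $(n-d-1)/2$. So Stirling's formula gives, for $n\ge n_0$,

$$\psi'(p)\ge(n-d)\binom{n-d-1}{a-1}p^{a-1}(1-p)^{\lfloor n/2\rfloor}\ge c\sqrt n\,\{4p(1-p)\}^n.$$

Thus the derivative of (A.5) at $\tau=0$ is at least

$$c\sqrt n\int G(H)^2(1-4\beta^2)^n\,d\mu_P-d.$$

The same derivative equals $E[(T_n-\theta)\sum_{i\le n}g(X_i)]$ for any constant $\theta$. Take $\theta=\int D(x;P)g(x)\,dP(x)$. Then $|T_n-\theta|\le\Delta_n$, so the derivative is at most $\sqrt n\,r_n(P)$.

Sum the resulting inequality over $g_1,\dots,g_J$. By Lemma A.1,

$$Jr_n(P)\ge\frac c{64}\int_{\{\beta\le1/4\}}(1-4\beta^2)^n\,d\mu_P-Jdn^{-1/2}.$$

The omitted part of the integral is at most $(3/4)^n$, and (3) completes the proof. □

PROOF OF THEOREM 3.2. From (A.3),

$$r_n(P)\le C\sum_{j\ge1}e^{-(j-1)^2/4}\,\nu_P(jn^{-1/2})+Cn^{-1/2}.\tag{A.6}$$

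By Lemma 2.1(a), (c) and (e), this is at most $Cb_d(n^{-1/2})$.

Next let $t_n=2d\sqrt{(\log n)/n}$. By (A.1) and the Borel–Cantelli lemma, almost surely for large $n$, both $V_n$ and $V_n'$ are at most $t_n$, and the proportion of $I$ with $\beta_P(\Pi_I)\le t_n$ is at most $\nu_P(t_n)+t_n$. The almost sure bound follows from (A.2) and Lemma 2.1.

For the lower bound, let $\varepsilon=n^{-1/2}$, and let $P$ be the distribution in Lemma 2.1(b). For one of the functions $g$ in Lemma A.1, the family

$$\mathscr G=\{\Pi:\beta_P(\Pi)\le\varepsilon,\ |G(H)|\ge1/8\}$$

has $\mu_P(\mathscr G)\ge b_d(\varepsilon)/(2J)$. By (A.4),

$$\theta(\tau):=\int D(x;P_\tau)g(x)\,dP(x)=E\Bigl[\prod_{i\le d}(1+\tau g(X_i))\,G(H)\operatorname{sgn}\bigl(P(H)-\tfrac12+\tau G(H)\bigr)\Bigr].$$

The product differs from 1 by at most $C|\tau|$. The remaining factor is nondecreasing in $\tau$ for every hyperplane. On $\mathscr G$ it increases by at least $1/4$ between $\tau=-9\varepsilon$ and $\tau=9\varepsilon$. Hence, by Lemma 2.1(e),

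$$\theta(9\varepsilon)-\theta(-9\varepsilon)\ge\frac{b_d(\varepsilon)}{8J}-C\varepsilon\ge c\,b_d(\varepsilon),\qquad n\ge n_0.$$

So the depths under $P_{9\varepsilon}$ and $P_{-9\varepsilon}$ differ by at least $c\,b_d(\varepsilon)$ at some point, which we translate to the origin. The Hellinger affinity of the two sample laws is at least $(1-81/n)^{n/2}\ge c$. Le Cam's two-point inequality gives $\mathcal R_n\ge c\,b_d(\varepsilon)$. Finally, (4) follows from Lemma 2.1(e). □

PROOF OF THEOREM 3.3. We combine the sampling argument of Clarkson and Shor (1989) with the *zone theorem* [Edelsbrunner, Seidel and Sharir (1993)]. It states that, in an arrangement of $m$ hyperplanes in $\mathbf R^d$, the cells meeting any one further hyperplane have at most $Cm^{d-1}$ faces of all dimensions in total.

Take the center of symmetry as origin, so that every hyperplane through $0$ bisects $P$. Consider a sample of size $m$. Almost surely $\Pi_I=\{y:\langle q_I,y\rangle=1\}$ for distinct vectors $q_I$, and

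$$\beta_P(\Pi_I)=P\{y:0<\langle q_I,y\rangle<1\}.$$

Call $I$ *empty* if this slab contains no sample point.

Each $q_I$ is a vertex of the arrangement of the hyperplanes $\{q:\langle q,X_i\rangle=1\}$. If $I$ is empty, the ray $\{tq_I:t>1\}$ meets none of them, so $q_I$ is a vertex of an unbounded cell. Take a cube containing all vertices in its interior. Each such cell meets one of the $2d$ hyperplanes bounding the cube. Hence at most $Cm^{d-1}$ subsets are empty, and taking expectations gives

$$\binom md\int(1-\beta_P)^{m-d}\,d\mu_P\le Cm^{d-1}.$$

For $\varepsilon\le1/2$, the choice $m=d+\lceil1/\varepsilon\rceil$ yields $\nu_P(\varepsilon)\le C\varepsilon$. For larger $\varepsilon$ this is trivial. Now use (A.6). □

PROOF OF THEOREM 4.1. By affine invariance, assume that $P$ is spherical about $0$. Under $\mu_P$ the hyperplane is $\{y:\langle\Theta,y\rangle=R\}$, where $R>0$ and $\Theta$ is uniform on the sphere and independent of $R$. By Theorem 3.3, $\beta_P>0$ almost surely, so the only major side is the one containing $0$. Thus

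$$D(x;P)=\phi(\|x\|),\qquad\phi(r)=1-\Pr(r\Theta_1>R).\tag{A.7}$$

The function $\phi$ is continuous and nonincreasing, with $\phi(0)=1$ and $\phi(\infty)=1/2$.

Choose $r_\alpha$ with $\phi(r_\alpha)=\alpha$. Since $\alpha<1$, some compact $K\subset(0,r_\alpha)$ has $\Pr(R\in K)>0$. The density of $\Theta_1$ is positive and continuous on $(-1,1)$. So there is $c'>0$ such that, for $r<r'$ near $r_\alpha$,

$$\phi(r)-\phi(r')\ge\Pr(R\in K,\ R/r'<\Theta_1\le R/r)\ge c'(r'-r).$$

Hence $D^\alpha$ is the ball of radius $r_\alpha$. When $\Delta_n$ is small, (1) places $D_n^\alpha$ between the balls of radii $r_\alpha\pm2\Delta_n/c'$. Its boundary then lies in the closed annulus between them and meets every ray from $0$. Apply Theorem 3.3. □

PROOF OF THEOREM 4.2. Let $v$ be the last coordinate vector, which we regard as pointing vertically upward. Write $N=N_d(0,I)$.

(*Construction.*) Fix $0<\delta\le\min(\eta,1/10)$, to be taken small at the end, and put

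$$w_k=\frac{6\delta}{\pi^2k^2},\qquad s_k=\tfrac14(-1)^ke^{-\sqrt k},\qquad k\ge1.$$

Then $\sum w_k=\delta$ and $|s_k|<1/10$. Define $t_k$, and $H_k=\{y:y_d\ge t_k+y_1/k\}$, by

$$(1-\delta)N(H_k)+\sum_{j<k}w_j+\frac{w_k}2=\frac12+s_k.\tag{A.8}$$

This forces $N(H_k)\in[1/4,3/4]$, so $|t_k|<1$. Moreover $t_k\to t_\infty$, where $H_\infty=\{y:y_d\ge t_\infty\}$ satisfies $(1-\delta)N(H_\infty)+\delta=1/2$. We have $0<t_\infty<1$, and $t_\infty\to0$ as $\delta\to0$.

Take $Q_k$ and $\mathscr E_k$ from Lemma 2.1(b) with $\varepsilon=|s_k|$. Let $K_k\ge1$ bound the coefficients there, and put $\sigma_k=|s_k|/(4dK_kk^2)$. For $L_k\ge20k^2$, define the affine map $y=A_kz$ by

$$y_1=L_kz_1,\qquad y_i=z_i\quad(1<i<d),\qquad y_d=t_k+y_1/k+\sigma_kz_d.$$

Let $Q_k^*$ and $\mathscr E_k^*$ be the images of $Q_k$ and $\mathscr E_k$. The Jacobian of $A_k$ is $L_k\sigma_k$, while the linear part of $A_k^{-1}$ stays bounded as $L_k\to\infty$. We may therefore fix $L_k$ so large that the density of $Q_k^*$ and its derivatives up to order $k$ are bounded by 1. Then

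$$P=(1-\delta)N+\sum_kw_kQ_k^*$$

satisfies (i) and is within total variation distance $\delta$ of $N$.

Each member of $\mathscr E_k^*$ has an equation

$$y_d=t_k+y_1/k+\ell^*(y_1,\dots,y_{d-1}),\qquad|\ell^*|\le\frac{|s_k|}{4dk^2}\Bigl(1+\sum_{i<d}|y_i|\Bigr).\tag{A.9}$$

Let $H$ be its upper side. On the support of $Q_j^*$, $j\ne k$, we have $y_1\ge20j^2$ and $|\ell^*|\le y_1/(20k^2)$. There, too, $y_d-t_k-y_1/k$ differs from $(1/j-1/k)y_1$ by at most 4. Since

$$|1/j-1/k|\ge\frac1{2\min(j,k)^2},$$

this support lies above the hyperplane if $j<k$ and below it if $j>k$. All the supports lie in $H_\infty$, so $P(H_\infty)=1/2$.

Integrating the bound in (A.9) gives $N(H\triangle H_k)\le|s_k|/(4k^2)$. Also $|Q_k^*(H)-1/2|\le|s_k|$. By (A.8), uniformly over $\mathscr E_k^*$,

$$\bigl|P(H)-\tfrac12-s_k\bigr|\le|s_k|/k^2,\qquad P(H\triangle H_\infty)\to0\quad\text{as }k\to\infty.\tag{A.10}$$

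(*Fluctuation of the depth.*) Put $a_n=\varepsilon_n\log^2n$. By Lemma 2.1(e), $\sqrt n\,a_n\to\infty$. Let $x$ and $x'$ lie on a vertical line with $x_d<t_\infty<x_d'$, and put $S_n=D_n(x')-D_n(x)$. We claim that

$$\Pr(|S_n|\le a_n)\to0.\tag{A.11}$$

Let $U_0$ be uniform on the unit ball, and let $U_1$ be its translate by $v$. Choose $\xi\in(0,1)$ with $\xi(U_0+U_1)/2\le(1-\delta)N$. Then

$$P=\xi(U_0+U_1)/2+(1-\xi)P',\qquad(1-\xi)P'\ge\sum_kw_kQ_k^*,$$

for a distribution $P'$.

For $n\ge16$ we couple samples $X_i(u)$, $0\le u\le1$, independently over $i$. With probability $1-\xi$ the index $i$ is *fixed*, and $X_i(u)$ is a single draw from $P'$, the same for all $u$. Otherwise

$$X_i(u)=Y_i+v\,\mathbf I\{W_i\le1/2+u/\sqrt n\},$$

where $Y_i\sim U_0$ and $W_i$ is independent and uniform on $[0,1]$. The law of $X_i(u)$ is

$$P^u=P+\xi un^{-1/2}(U_1-U_0).$$

Write $P_n^u$ and $S_n(u)$ for the corresponding empirical measure and statistic. We first show that, for fixed $u<u'$,

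$$\Pr\bigl(S_n(u')-S_n(u)>2a_n\bigr)\to1.\tag{A.12}$$

Only $O_p(\sqrt n)$ points move between $u$ and $u'$. The subsets $I$ containing a moved point therefore contribute $O_p(n^{-1/2})=o_p(a_n)$ to the difference.

For any other $I$, the hyperplane $\Pi_I$ is unchanged and almost surely avoids $x$ and $x'$. Its term in $S_n$ is zero if it does not separate these points. Otherwise its term is

$$\mathbf I\{\text{the upper side is major}\}-\mathbf I\{\text{the lower side is major}\}.$$

Since points move only upward, *none of these terms decreases*. It remains to find enough terms that increase.

Put $Z(u)=\sqrt n\,(P_n^u(H_\infty)-1/2)$. Then $Z(u)=O_p(1)$ and, in probability,

$$Z(u')-Z(u)\to\xi(u'-u)(U_1-U_0)(H_\infty)=:6\zeta>0.$$

For $z\ne0$ let

$$F_z=\{Z(u)+2\zeta\le z\le Z(u')-2\zeta\}.$$

Taking $z$ in a sufficiently large finite grid of spacing $\zeta$ that avoids $0$, we can make $\liminf\Pr(\bigcup_zF_z)$ as close to 1 as we wish. So for (A.12) it suffices to prove, for each fixed $z\neq0$,

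$$\Pr\bigl(F_z,\ S_n(u')-S_n(u)\le2a_n\bigr)\to0.\tag{A.13}$$

The numbers $s_k$ alternate in sign and tend to zero, and $s_{k+2}/s_k\to1$. Hence we can choose $k=k(n)$ with $\sqrt n\,s_k\to-z$, and then $k\sim(\log n)^2/4$. Call $I$ *special* if all its indices are fixed and $\Pi_I\in\mathscr E_k^*$. By Lemma 2.1(b) and (c), this has probability

$$p_n\ge\tfrac12w_k^d\,b_d(|s_k|)\ge c''(\log n)^{-4d}b_d(n^{-1/2})=c''a_n\log n,$$

with $c''>0$ independent of $n$. The proportion of special subsets is a U-statistic with variance at most $dp_n/n$. Since $np_n\to\infty$, this proportion is $p_n(1+o_p(1))$. By (A.9), for large $n$ every special hyperplane separates $x$ from $x'$.

Condition on the points of a special $I$, and let $H$ be the upper side of $\Pi_I$. For $w\in\{u,u'\}$ we have $|P^w-P|\le2n^{-1/2}P$ as measures. By (A.10), the variable $\sqrt n\,(P_n^w(H)-P_n^w(H_\infty))$ thus has conditional mean $-z+o(1)$ and conditional variance $o(1)$, uniformly. By Chebyshev's and Markov's inequalities, the special subsets that violate

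$$\bigl|\sqrt n\,(P_n^w(H)-\tfrac12)-(Z(w)-z)\bigr|\le\zeta,\qquad w\in\{u,u'\},$$

form a proportion $o_p(p_n)$ of all subsets.

On $F_z$, each remaining special subset has $P_n^u(H)<1/2<P_n^{u'}(H)$, so its term increases by at least 1. Thus on $F_z$,

$$S_n(u')-S_n(u)\ge p_n(1-o_p(1))-o_p(a_n).$$

Since $p_n/a_n\to\infty$, this proves (A.13), and hence (A.12).

Now let $B_n(u)=\{|S_n(u)|\le a_n\}$, and fix distinct $u_1,\dots,u_M\in[0,1]$. By (A.12), the pairwise intersections of the $B_n(u_i)$ have probability tending to zero. So

$$\sum_{i=1}^M\Pr(B_n(u_i))\le1+o(1).$$

Since $P^u\ge\xi(U_0+U_1)/4$, we have $\int(dP/dP^u)^2\,dP^u\le1+8/n$. The Cauchy–Schwarz inequality, applied to the product laws, gives $\Pr(B_n(0))^2\le e^8\Pr(B_n(u))$. Hence $\limsup\Pr(B_n(0))^2\le e^8/M$. Letting $M\to\infty$ proves (A.11).

(*Displacement of the contours.*) The laws $\mu_P$ and $\mu_N$ are within total variation distance $d\delta$, and $M_P=M_N$ wherever $\beta_N>\delta$. By Theorem 3.3,

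$$\sup_x|D(x;P)-D(x;N)|\le d\delta+\nu_N(\delta)\le C\delta.$$

In view of (A.7), we may take $\delta$ so small that the following holds on every vertical line sufficiently near the origin. The depth $D(\cdot;P)$ exceeds $1-\eta$ at height $t_\infty$, and it is below $1/2+\eta$ outside a bounded interval.

The depth is absolutely continuous along any line $\Lambda$. Indeed, its increment over a segment is at most the $\mu_P$-probability that $\Pi$ meets the segment. Moreover, $\Pi$ almost surely avoids any given null subset of $\Lambda$. To see this, condition on $X_2,\dots,X_d$. Almost surely no hyperplane contains both these points and $\Lambda$. The hyperplanes joining them to the null subset then cover a Lebesgue null set, which $X_1$ almost surely avoids.

Put $\omega(y,r)=\mu_P\{\Pi:\operatorname{dist}(y,\Pi)\le r\}$. The integral of $\omega(\cdot,r)$ over any fixed ball is $O(r)$. Hence $\sum_ii^{-2}2^i\omega(y,2^{-i})<\infty$ for almost every $y$. For such $y$,

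$$\omega(y,r)=o(r\log^2r),\qquad r\to0.\tag{A.14}$$

By Fubini's theorem, choose one of the above vertical lines $\Lambda$ on which (A.14) holds almost everywhere. An absolutely continuous function maps null sets to null sets. So for almost every $\alpha\in(1/2+\eta,1-\eta)$, every point of $\Lambda$ with depth $\alpha$ satisfies (A.14).

Fix such an $\alpha$, and let $x$ and $x'$ be the lowest and highest points of $\Lambda\cap D^\alpha$. They have depth $\alpha$, belong to $\partial D^\alpha$, and satisfy $x_d<t_\infty<x_d'$. By (A.11), with probability tending to one,

$$|D_n(y)-\alpha|>a_n/2\quad\text{for at least one }y\in\{x,x'\}.$$

This proves (ii).

On the ball of radius $\varepsilon_n$ about $y\in\{x,x'\}$, the function $D_n$ differs from $D_n(y)$ by at most the proportion of the $\Pi_I$ that meet the ball. That proportion has mean $\omega(y,\varepsilon_n)=o(a_n)$, by (A.14). So with probability tending to one, one of the two balls lies entirely inside or entirely outside $D_n^\alpha$. Its center belongs to $\partial D^\alpha$ and has distance at least $\varepsilon_n$ from $\partial D_n^\alpha$. This proves (iii). The lower bound on $\varepsilon_n$ follows from Lemma 2.1(e). □

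PROOF OF COROLLARY 4.1. Since $e_P(m)\le h_d(m)$, Theorem 3.1 shows that (a) implies (b) and (c). By Theorems 3.2 and 4.2(ii), each of (b) and (c) implies $b_d(n^{-1/2})=O(n^{-1/2+\gamma})$ for every $\gamma>0$. Taking $n=m^2$ and using Lemma 2.1(c) and (d), we obtain

$$h_d(m)\le Cm^db_d(1/m)=O(m^{d-1+2\gamma}).\qquad\square$$

## APPENDIX B: BALANCED SUBSETS OF FINITE SETS

For $m$ points in general position in $\mathbf R^d$, a *$j$-facet* is a simplex spanned by $d$ of them that has exactly $j$ points strictly on one side. Besides (2), we use three published results.

(F1) In the plane, the number of $j$-facets with $j$ in a range of $w\ge1$ consecutive integers is at most $Cm^{4/3}w^{2/3}$ [Dey (1998), Theorem 4.2].

(F2) For each $j$, a line crosses transversally the relative interiors of at most $Cm^{d-1}$ $j$-facets [Lovász's lemma; see Welzl (2001)].

(F3) There is $s=s(d)$ with the following property. Among any $p\binom md$ full-dimensional simplices spanned by $m$ points in general position in $\mathbf R^{d-1}$, at least $cp^s\binom md$ share a point [Alon, Bárány, Füredi and Kleitman (1992)]. At most $Cm^{d-1}$ of them have that point on their boundary [Matoušek (2002), Section 9.1].

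PROOF OF LEMMA 2.1. (a) Draw $m$ points from $P$, and let $m\to\infty$. Almost surely $V_m\le\varepsilon$ eventually, and then every $I$ with $\beta_P(\Pi_I)\le\varepsilon$ is $2\varepsilon$-balanced. The proportion of such $I$ tends to $\nu_P(\varepsilon)$ by the strong law for U-statistics.

(b) Choose $S$, of size $m$, attaining at least half the supremum that defines $b_d(\varepsilon)$. After a similarity, $S\subset(1,2)^d$ and no hyperplane spanned by $S$ is vertical. Replace each point by a smooth bump of mass $1/m$ on a small closed ball, and call the result $Q$. Let $\mathscr E$ be the compact family of hyperplanes through one point of each ball of an $\varepsilon$-balanced subset.

If the balls are small enough, these hyperplanes have bounded coefficients, miss the other balls, and divide them as the original hyperplanes do. Each side therefore has $Q$-mass at most $1/2+\varepsilon$. Finally, $d$ independent points fall one in each ball of some balanced subset with probability at least $b_d(\varepsilon)/2$.

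(c) Given $S$ of size $m$ with no vertical spanned hyperplane, add $m$ points above all its spanned hyperplanes and $m$ points below all of them, keeping general position. A $3\varepsilon$-balanced subset of $S$ becomes $\varepsilon$-balanced, since

$$(\tfrac12+3\varepsilon)m+m=(\tfrac12+\varepsilon)\,3m.$$

Thus $b_d(3\varepsilon)\le3^db_d(\varepsilon)$, and iteration gives (c).

(d) Each closed side of a halving hyperplane contains $(m+d)/2$ points, so the spanning subset is $d/(2m)$-balanced.

(e) For the lower bound, apply (d) and (2) with the least $m\ge d/(2\varepsilon)$ for which $m-d$ is even.

For the upper bound, suppose that $S$ has $p\binom md>0$ subsets that are $\varepsilon$-balanced. Each spans a $j$-facet with

$$(\tfrac12-\varepsilon)m\le j\le(\tfrac12+\varepsilon)m-d.$$

Hence $2\varepsilon m\ge d$, and at most $2\varepsilon m$ consecutive values of $j$ occur. For $d=2$, (F1) gives $p\le C\varepsilon^{2/3}$.

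For general $d$ we follow the projection argument of Bárány, Füredi and Lovász (1990). Project generically to $\mathbf R^{d-1}$ and apply (F3). The line over the common point crosses transversally the relative interiors of at least $cp^sm^d-Cm^{d-1}$ balanced simplices. By (F2), it crosses at most $C\varepsilon m^d$ of them. Since $1/m\le\varepsilon$, we obtain $p\le C\varepsilon^{1/s}$. □

## REFERENCES

ALON, N., BÁRÁNY, I., FÜREDI, Z. and KLEITMAN, D. J. (1992). Point selections and weak ε-nets for convex hulls. *Combin. Probab. Comput.* **1** 189–200.

ARCONES, M. A. and GINÉ, E. (1993). Limit theorems for U-processes. *Ann. Probab.* **21** 1494–1542.

BÁRÁNY, I., FÜREDI, Z. and LOVÁSZ, L. (1990). On the number of halving planes. *Combinatorica* **10** 175–183.

BÁRÁNY, I. and STEIGER, W. (1994). On the expected number of k-sets. *Discrete Comput. Geom.* **11** 243–263.

BRUNEL, V.-E. (2019). Concentration of the empirical level sets of Tukey's halfspace depth. *Probab. Theory Related Fields* **173** 1165–1196.

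CHEN, D. and MORIN, P. (2013). Approximating majority depth. *Comput. Geom.* **46** 1059–1064.

CLARKSON, K. L. and SHOR, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* **4** 387–421.

DEY, T. K. (1998). Improved bounds for planar k-sets and related problems. *Discrete Comput. Geom.* **19** 373–382.

DÜMBGEN, L. (1992). Limit theorems for the simplicial depth. *Statist. Probab. Lett.* **14** 119–128.

DYCKERHOFF, R. (2016). Convergence of depths and depth-trimmed regions. arXiv:1611.08721.

EDELSBRUNNER, H., SEIDEL, R. and SHARIR, M. (1993). On the zone theorem for hyperplane arrangements. *SIAM J. Comput.* **22** 418–429.

ERDŐS, P., LOVÁSZ, L., SIMMONS, A. and STRAUS, E. G. (1973). Dissection graphs of planar point sets. In *A Survey of Combinatorial Theory* 139–149. North-Holland, Amsterdam.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

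ILIENKO, A., MOLCHANOV, I. and TURIN, R. (2023). Strong limit theorems for empirical halfspace depth trimmed regions. arXiv:2308.11393.

KIM, J. (2000). Rate of convergence of depth contours: with application to a multivariate metrically trimmed mean. *Statist. Probab. Lett.* **49** 393–400.

LEROUX, B. and RADEMACHER, L. (2021). Improved bounds for the expected number of k-sets. arXiv:2106.04782.

LIU, R. Y. and SINGH, K. (1993). A quality index based on data depth and multivariate rank tests. *J. Amer. Statist. Assoc.* **88** 252–260.

MATOUŠEK, J. (2002). *Lectures on Discrete Geometry.* Springer, New York.

NOLAN, D. (1992). Asymptotics for multivariate trimming. *Stochastic Process. Appl.* **42** 157–169.

OPENAI (2026). A power saving for planar halving lines. Preprint, github.com/openai/math.

SINGH, K. (1991). A notion of majority depth. Technical report, Rutgers Univ.

TÓTH, G. (2001). Point sets with many k-sets. *Discrete Comput. Geom.* **26** 187–194.

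VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

WAGNER, U. (2008). k-sets and k-facets. *Contemp. Math.* **453** 443–513.

WELZL, E. (2001). Entering and leaving j-facets. *Discrete Comput. Geom.* **25** 351–364.

ZUO, Y. and SERFLING, R. (2000). Structural properties and convergence results for contours of sample statistical depth functions. *Ann. Statist.* **28** 483–499.
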